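\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\pa}{\mathrm{PA}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\gi}{\texttt{GoodIncentives}}
\newcommand{\fail}{\texttt{Fail}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dep}{dep}

\begin{document}

\title{One Good Classifier Reveals the Causal Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
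Miller, Milli, and Hardt showed that an oracle for designing classifiers that
incentivize improvement can orient a causal graph using one call per edge. They
require the skeleton, and they assume that every parent can raise the mean of
its child. We show that a single call suffices for every causally minimal
Markovian model. We build one design problem in which every classifier with
positive improvement, however small, lists a causal order of the variables at
fixed inputs. If the distribution is positive or faithful, this recovers the
whole graph without the skeleton. We also settle the number of calls under the
original assumption up to a factor of about two. For $n$ variables, $2n-3$ calls
suffice, even with hidden confounders, and deterministic reductions need $n-2$.
If only the success or failure of each call is visible, the optimal number is
$\sum_i\log_2(d_i+1)\pm O(n)$ for every skeleton with degrees $d_i$.
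\end{abstract}

\section{Introduction}

A lender or employer who publishes a decision rule changes how people
behave~\citep{hardt2016}. Some of these changes improve the quality that the rule
is meant to measure, while others only move the score~\citep{kleinberg2019}.
\citet{miller2020} defined this distinction in causal terms. They then considered
an oracle, \gi{}, that returns some classifier under which the population
improves, or reports that there is none. Their main theorem says that $|E|$ calls
to this oracle orient the skeleton of a causal graph with edge set $E$. It
assumes bounded variables, no hidden confounding, and that intervening on any
parent can raise the mean of its child. We call the last condition
\emph{control}.

That theorem extracts one bit of causal knowledge from each design problem. It
leaves open whether a designer with only one problem to solve can get by with
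very little. We show that a single design problem can require the entire graph.
We also find, up to constant factors, the best reduction under the original
hypotheses.

\subsection{Sufficiency of a Single Call}

Our main result, Theorem~\ref{thm:one}, replaces control by causal minimality, a
standard condition that is weaker than faithfulness. From the observational
distribution, we build one instance and fixed inputs $q_{ij}$. Improvement is
possible in this instance, and for \emph{every} classifier $f$ that achieves it,
\[
  \{(i,j): f(q_{ij})=1\}\quad\text{is a topological order of the causal graph.}
\]
For positive or faithful distributions, the order determines the graph, so the
skeleton is not needed. The variables may be unbounded. The result covers the
faithful additive noise models for which \citet{miller2020} verify control, as
well as models in which control fails.

The difficulty is that the oracle need not optimize anything, and that it sees
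each individual's features. It may move only a convenient few, or give different
answers for different people. We design a cost function under which any such
behavior destroys the improvement.

\subsection{Optimal Reductions Under the Original Assumption}

Control allows effects that leave no trace in the observational distribution,
and then one call is not enough. We prove that the right number is linear in the
number of variables $n$, whereas $|E|$ can be quadratic. The upper bound holds
under strictly weaker hypotheses than the original theorem. We also treat
reductions that, like the original one, observe only whether a call fails.
Table~\ref{tab:results} collects the bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\hline
 & Hypotheses & Reads & Calls\\
\hline
\citet{miller2020} & control, bounded, Markovian & failure & $|E|$\\
Theorem~\ref{thm:one} & causally minimal, Markovian & classifier & $1$\\
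Theorems~\ref{thm:upper}, \ref{thm:lower} & active edges (implied by control)
  & classifier & between $n-2$ and $2n-3$\\
Theorem~\ref{thm:bit} & control, bounded, Markovian & failure
  & $\sum_i\log_2(d_i+1)\pm O(n)$\\
\hline
\end{tabular}
\caption{Calls needed to orient a skeleton with degrees $d_i$. The lower bound
$n-2$ is for the complete skeleton. The last row holds for each skeleton.}
\label{tab:results}
\end{table}

\subsection{Related Work}

The closest work is that of \citet{miller2020}. We use their agent model and
oracle, and their device of keeping an agent's original features in auxiliary
coordinates. To our knowledge, their bound has not previously been improved.
\citet{podimata2025} surveys the area, and \citet{horowitz2023} and
\citet{gois2026} study prediction when adaptation has causal effects.

Another line of work learns causal structure by deploying rules and observing the
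adapted population. \citet{shavit2020} and \citet{bechavod2021} do so for linear
models. Given the skeleton, \citet{yan2023} recover general graphs in $n$ or
$n(n-1)/2$ deployments, depending on the costs. These methods collect
interventional data, as do the experiments counted by \citet{eberhardt2005}. Our
reductions see no such data, only a classifier that may have been chosen
adversarially. \citet{ahmadi2022} prove NP-hardness for design problems in which
the effects of actions are known. Like theirs, our construction has agents move
to the cheapest accepted point and penalizes some of those moves.

Several of our ingredients are known. \citet{chevalley2024} score candidate
orders by the effects of single-variable interventions, and \citet{bello2018} use
such interventions to find the transitive reduction. Recovering a graph from an
order is classical~\citep{pearl2009}. Graph search through set queries is a
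standard technique; see \citet{bals2026} for a recent use, and
\citet{uehara2026} for discovery with an expert who names a node's children.
Testing one edge at a time requires $\lfloor n^2/4\rfloor$ tests on some
skeletons~\citep[see][]{pikhurko2010}, so a better schedule for the original calls
would not give our bounds. Estimates for the number of acyclic orientations in
terms of degrees, which we use in Theorem~\ref{thm:bit}, are due to
\citet{goddard1993} and \citet{kahale1996}.

\section{Causal Background}

A structural causal model on real variables $X=(X_1,\dots,X_n)$, $n\ge2$, has
measurable equations $X_j:=g_j(X_{\pa_j},U_j)$, defined for all real values of the
parents. Its graph $G$ has an edge $i\to j$ for each $i\in\pa_j$ and is always
acyclic. The model is \emph{Markovian} if the noise variables $U_j$ are
independent. Dependent noise represents hidden confounding. We write $P$ for the
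law of $X$. The \emph{skeleton} is $G$ with directions removed. A
\emph{topological order} is a linear order in which parents precede their
children, and any such order orients the skeleton correctly.

For $y\in\R^n$, let $X[y]$ be the counterfactual vector obtained by setting
$X_i:=y_i$ for each $i$ with $y_i\ne X_i$, and recomputing the other variables with
the same noise. Let $X^{i\gets v}$ be the result of the single intervention
$X_i:=v$. This equals $X[y]$ when $y$ is $X$ with coordinate $i$ replaced by $v$.
If $j\neq i$ is not a descendant of $i$, then $X_j^{i\gets v}=X_j$.

\section{A Framework for Reductions to Incentive Design}

\subsection{The Good Incentives Problem}

The definitions in this subsection are those of \citet{miller2020}. An instance
is a causal model with one node designated as the label $Y$, together with a cost
function. The other nodes are features. A classifier $f$ maps feature vectors to
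the label space, so it is binary when the label is binary. An agent with features
$p$ who takes action $a$ displays $p+a$ and has utility $f(p+a)-c(a;p)$.

Fix $\varepsilon\in(0,1]$. An \emph{$\varepsilon$-best response} is an action whose
utility is at least $\varepsilon$ times the maximum. For each $f$ and $c$, agents
follow some $\varepsilon$-best response that is a measurable function of their
features. Our results hold for every such choice. An action intervenes on the
features it changes, and the remaining nodes are recomputed with the same noise.
If $Y'$ is the resulting label, the \emph{improvement} is $I(f)=\ex Y'-\ex Y$.
Note that the classifier scores the displayed vector, whereas the label responds
to the recomputed one.

\begin{definition}[Good incentives oracle]
Given the joint distribution and the cost function of an instance, \gi{} returns
an arbitrary classifier with $I(f)>0$. It returns \fail{} if none exists.
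\end{definition}

\subsection{Admissible Instances}

The original reduction adds a copy of one variable to the unknown model. We allow
any added nodes whose equations are known.

\begin{definition}[Extension]
An \emph{extension} of a model adds finitely many nodes, with fresh independent
noise and with equations specified by the reduction. The original equations are
unchanged, so no added node is a parent of an original one. An added node that
serves as the label must be bounded.
\end{definition}

A \emph{reduction} is a deterministic procedure that receives $P$, and the
skeleton when we say so. It makes adaptive calls on extensions of the unknown
model, with costs of its choosing, and it must be correct for all valid answers.
The joint distribution of an extension is determined by $P$ and the added
equations. Nothing below changes if those equations are disclosed to the oracle.

\section{A Good Classifier Must Commit to a Tested Claim}
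\label{sec:trial}

This section contains our main construction. It forces the oracle to announce one
claim about the model and to submit it to a test on the whole population.

\subsection{Trials}

\begin{definition}[Trial]
A \emph{trial} consists of a set of \emph{claims} $\W\subseteq\{0,1\}^L$, sets of
permitted targets $D(x,k,w)\subseteq\R^n$, and a measurable payoff
$\varphi(x,k,w,x')\in[-1,1]$, where $x,x'\in\R^n$, $k\in[L]$, and $w\in\W$. A
\emph{plan} for $w$ is a measurable map $\alpha$ with $\alpha(x,k)\in D(x,k,w)$. We
require that every claim have a plan. With $K$ uniform on $[L]$ and independent of
the model, put
\[
  \val(w,\alpha)=\ex\,\varphi\bigl(X,K,w,X[\alpha(X,K)]\bigr).
\]
The claim $w$ is \emph{winning} if $\val(w,\alpha)>0$ for some plan $\alpha$.
\end{definition}

\subsection{A Reduction From Trials to Designing Good Incentives}

\begin{proposition}
\label{prop:trial}
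For every trial there are an extension with a binary label, a cost function, and
feature vectors $q_1,\dots,q_L$, specified by the trial and $\varepsilon$ alone,
such that the following hold in every model, Markovian or not.
\begin{enumerate}
\item If $\val(w,\alpha)=v>0$ for some $w,\alpha$, then some classifier has
$I(f)=v/(128L(L+1))$.
\item If $I(f)>0$, then $(f(q_1),\dots,f(q_L))$ is a winning claim.
\end{enumerate}
\end{proposition}

\begin{proof}
The idea is that an agent earns acceptance by writing down a claim and carrying
out the test. At a slightly higher cost, she can imitate another agent's accepted
features. The label detects imitation and punishes it, so whatever is offered to
one agent must be offered widely. Agents also have opposing preferences about each
bit of the claim, and the label falls on average if both sides get their way. This
leaves a single claim.

\emph{Features.} The features are $(X,R,K,B,S,Z,T,W)$. The nodes $R$ and $B$ are
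fair bits, and $K$ is uniform on $[L]$. Agents with $R=0$ are \emph{testers}, and
those with $R=1$ are \emph{clerks}. The \emph{seal} $S\in\{0,1\}^3$ is the chain
\[
  S_1:=V_1,\qquad S_2:=S_1\oplus V_2,\qquad S_3:=S_2\oplus V_3,
\]
where the $V_i$ are fair noise bits and $u\oplus v=\ind{u\ne v}$. The remaining
features are parentless registers with constant equations $Z:=0\in\R^n$,
$T:=0\in\R^3$, and $W:=(*,\dots,*)\in\R^L$, where $*$ stands for $-1$. A
\emph{group} is the set of agents with a given value of $(R,K,B,S)$. Each group has
probability $1/(32L)$.

A feature vector is \emph{blank} if $W=(*,\dots,*)$. It is a \emph{filing} if it is
not blank, $W\in\{0,1,*\}^L$, and $T=S\in\{0,1\}^3$. For a bit $b$, a filing
\emph{asserts} $(k,b)$ if $W_k=b$. Let $e^{k,\beta}$ have $\beta$ in position $k$ and
$*$ elsewhere.

\emph{Costs.} Consider an agent $p=(x,r,k,b,s,0,0,(*,\dots,*))$. Her \emph{own
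filings} are
\begin{align*}
  &(y,0,k,b,s,x,s,w) &&\text{for } w\in\W,\ y\in D(x,k,w), &&\text{if } r=0,\\
  &(0,1,k,b,s,0,s,e^{k,\beta}) &&\text{for } \beta\in\{0,1\}, &&\text{if } r=1.
\end{align*}
Her \emph{forgeries} are all filings whose seal $s'$ satisfies
$s'\oplus s\in\Gamma=\{100,010,101\}$. The set $\Gamma$ generates $\{0,1\}^3$ under
$\oplus$. Rank her destinations as follows.
\begin{center}
\begin{tabular}{cl}
\hline
Rank & Destination\\
\hline
0 & $p$ itself\\
1 & any other blank vector\\
2 & an own filing that asserts $(k,b)$\\
3 & a forgery that asserts $(k,b)$\\
4 & any other own filing\\
5 & any other forgery\\
\hline
\end{tabular}
\end{center}
Let $\lambda=\varepsilon/4$. A destination of rank $t$ costs $1-\lambda^t$, and an
unranked destination costs $3/2$. From a vector that is not of the form $p$,
staying is free and every move costs $3/2$.

Call a vector \emph{accepted} if $f$ equals $1$ there. An accepted destination of
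rank $t$ has utility $\lambda^t$. Staying at a rejected $p$ has utility $0$, and all
other choices have negative utility. Since $\lambda<\varepsilon$, every
$\varepsilon$-best response goes to an accepted destination of least rank. If no
ranked destination is accepted, the agent stays.

\emph{Label.} Let $\kappa=32L(L+1)$ and
$Y:=\ind{U_Y\le \frac12+\frac{\psi}{2\kappa}}$, where $U_Y$ is uniform on $[0,1]$ and
\[
\psi=\begin{cases}
0 & \text{if } W=(*,\dots,*),\\
-\kappa & \text{if } W\ne(*,\dots,*)\text{ and } S\ne T,\\
L\bigl(1-2\,\ind{W_K=B}\bigr)+\ind{R=0}\,\varphi(Z,K,W,X) & \text{otherwise.}
\end{cases}
\]
Terms with arguments outside their domains are read as zero. Initially $\psi=0$.
Hence $I(f)=\ex\psi'/(2\kappa)$, where $\psi'$ is the value after adaptation.

A blank destination gives $\psi'=0$. A forgery gives $\psi'=-\kappa$. To see this,
note that $W$ and $T$ have no parents and so take their displayed values. If
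$s'\oplus s$ is $100$ or $101$, the agent flips $S_1$ and does not intervene on
$S_2$. Then $S_2$ flips as well and differs from $T_2=s_2$. If $s'\oplus s=010$, the
same happens to $S_3$. Finally, an own filing leaves the seal intact. It gives $-L$
if it asserts $(k,b)$ and $+L$ otherwise, plus $\varphi(x,k,w,X[y])$ for a tester.

\emph{Proof of part 1.} Accept exactly the vectors $(\alpha(x,k),0,k,b,s,x,s,w)$ and
$(0,1,k,b,s,0,s,e^{k,w_k})$, for all $x,k,b,s$. No blank vector is accepted, and each
agent has exactly one accepted own filing. If $b=w_k$, it has rank $2$. Otherwise it
has rank $4$, and no accepted filing asserts $(k,b)$. In both cases she chooses it.
The terms $\pm L$ average to zero because $B$ is fair, so $\ex\psi'=v/2$ and
$I(f)=v/(4\kappa)$.

\emph{Proof of part 2.} Suppose $\ex\psi'>0$. We always have $\psi'\le L+1$. If a
whole group forged, we would have $\ex\psi'\le L+1-\kappa/(32L)=0$. Therefore
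\begin{equation}
\label{eq:group}
\text{every group contains an agent who does not forge.}
\end{equation}
No blank vector is accepted, since otherwise all agents would end at blank vectors.
Some filing is accepted, since otherwise nobody would move. Call $(k,b)$
\emph{endorsed} if some accepted filing asserts it. At least one pair is endorsed.

First, endorsements spread to every seal. Suppose an accepted filing with seal $s$
asserts $(k,b)$, and let $\gamma\in\Gamma$. This filing has rank $3$ for everyone in
the group $(0,k,b,s\oplus\gamma)$. By~\eqref{eq:group}, one of them has an accepted
destination of rank $2$, which has seal $s\oplus\gamma$ and asserts $(k,b)$. Since
$\Gamma$ generates $\{0,1\}^3$, each endorsed pair is asserted by accepted filings
with all eight seals.

It follows that every agent has an accepted forgery, and so moves to a filing.
Moreover, her destination asserts her pair $(k,b)$ exactly when that pair is
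endorsed. By~\eqref{eq:group}, some tester uses an own filing. Let $w\in\W$ be its
claim. Then $(k,w_k)$ is endorsed for every $k$.

Second, nothing else is endorsed. Let $\nu$ count the indices $k$ for which both
$(k,0)$ and $(k,1)$ are endorsed. Let $\tau=-L$ if the agent's initial pair $(K,B)$ is
endorsed, and $\tau=L$ otherwise. Then $\ex\tau=-\nu$. Every agent has
$\psi'\le\tau+1$, so $0<1-\nu$ and $\nu=0$. In particular, every tester who uses an
own filing files the same claim $w$.

Third, $w$ can be read from $f$. Put $q_k=(0,1,k,1,000,0,000,e^{k,1})$. If $w_k=0$,
then $(k,1)$ is not endorsed, so $f(q_k)=0$. If $w_k=1$, then by~\eqref{eq:group} some
clerk in the group $(1,k,1,000)$ moves to an own filing that asserts $(k,1)$. The only
such filing is $q_k$, so $f(q_k)=1$.

Finally, $w$ is winning. Fix a plan $\alpha_0$ for $w$. For each $(b,s)$, let
$\alpha_{b,s}(x,k)$ be the target $y$ chosen by the tester with values $x,k,b,s$ if she
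uses an own filing, and $\alpha_0(x,k)$ otherwise. Each $\alpha_{b,s}$ is a plan for
$w$. A forger receives $-\kappa\le\tau-1$, so in terms of her initial features every
agent satisfies
\[
  \psi'\le\tau+\ind{R=0}\,\varphi\bigl(X,K,w,X[\alpha_{B,S}(X,K)]\bigr).
\]
The variables $R,B,S,K$ are independent of each other and of the original noise, and
$\ex\tau=0$. Hence $0<\ex\psi'\le\frac1{32}\sum_{b,s}\val(w,\alpha_{b,s})$, and one of
these plans has positive value.
\end{proof}

In this construction inaction is free and every other action costs between $3/4$ and
$3/2$. The cost therefore satisfies the triangle inequality.

\section{One Good Classifier Determines the Graph}

We apply Proposition~\ref{prop:trial} to a trial whose claims are orders of the
variables. Each order is tested by checking whether an intervention disturbs a
variable that the order places earlier.

\subsection{Ordering the Variables in an Arbitrary Model}

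For $i\ne j$, let $\eta_{ij}=\Pr[X_j^{i\gets0}\ne X_j]$. The value $0$ is arbitrary,
and any fixed value of $X_i$ would serve.

\begin{proposition}
\label{prop:order}
For each $\delta\in(0,1]$ there are an extension, a cost function, and points $q_{ij}$,
specified by $n,\varepsilon,\delta$ alone, with the following properties in every
model, Markovian or not. Some classifier has $I(f)\ge\delta/(128n^6)$. For every $f$
with $I(f)>0$, the relation $i\prec j\iff f(q_{ij})=1$ is a linear order, and
\[
  \sum_{(i,j):\,j\prec i}\eta_{ij}<\delta .
\]
\end{proposition}

\begin{proof}
Let $L=n(n-1)$ and identify $[L]$ with the pairs $(i,j)$, $i\ne j$. The claims are the
linear orders, encoded by $w_{ij}=\ind{i\prec j}$. For $k=(i,j)$, the only permitted
target is $x$ with coordinate $i$ replaced by $0$. The payoff is
\[
  \varphi(x,(i,j),w,x')=\frac{\delta}{L}-(1-w_{ij})\,\ind{x'_j\ne x_j}.
\]
The value of an order is $(\delta-\sum_{j\prec i}\eta_{ij})/L$. For a topological
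order the sum vanishes, and the value is $\delta/L$. Now apply
Proposition~\ref{prop:trial}, using $L+1\le n^2$.
\end{proof}

\subsection{A One-Call Reduction From Causal Discovery}

It remains to choose $\delta$ small enough to exclude every wrong order. The
$\eta_{ij}$ are counterfactual quantities, but for the edges that matter they can be
bounded from below using $P$.

\begin{definition}[Causal minimality; see \citealp{peters2017}]
A Markovian model is \emph{causally minimal} if, for each edge $i\to j$, the variables
$X_i$ and $X_j$ are dependent given the other parents of $j$.
\end{definition}

A distribution is \emph{faithful} if all its conditional independences correspond to
d-separations in $G$. Adjacent nodes are never d-separated, so faithfulness implies
causal minimality. We call $P$ \emph{positive} if it has a strictly positive density
with respect to a product of $\sigma$-finite measures.

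\begin{theorem}
\label{thm:one}
Let $P$ be the distribution of a causally minimal Markovian model with graph $G$. From
$P$ alone, one can build an instance and points $q_{ij}$ such that \gi{} does not fail,
and every classifier $f$ that it may return makes $\{(i,j):f(q_{ij})=1\}$ a topological
order of $G$. Consequently:
\begin{enumerate}
\item Given the skeleton, one call orients all its edges.
\item If $P$ is positive or faithful, one call recovers $G$ without the skeleton.
\end{enumerate}
\end{theorem}

\begin{proof}
For $i\ne j$ and $C\subseteq[n]\setminus\{i,j\}$, draw $\hat X_i$ from the conditional
law of $X_i$ given $X_C$, using fresh randomness. Let $\dep(i,j\mid C)$ be the total
variation distance between the laws of $(X_i,X_j,X_C)$ and $(\hat X_i,X_j,X_C)$. It is
determined by $P$ and vanishes exactly when $X_i\indep X_j\mid X_C$. Let $\delta$ be half
the smallest nonzero value among these finitely many numbers, or $1$ if all vanish. Use
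the instance of Proposition~\ref{prop:order}, and let $\prec$ be the resulting order.

Call an edge $i\to j$ \emph{covering} if it is the only directed path from $i$ to $j$.
Fix such an edge and let $C=\pa_j\setminus\{i\}$. No member of $C$ descends from $i$, so
$X'_j=X_j^{i\gets0}$ is a function of $(X_C,U_j)$. The pairs $(X_i,X_C)$ and
$(\hat X_i,X_C)$ have the same law, and both are independent of $U_j$. Hence
$(X_i,X'_j,X_C)$ and $(\hat X_i,X'_j,X_C)$ have the same law. Replacing $X'_j$ by $X_j$
moves each of these laws by at most $\eta_{ij}$ in total variation, so
\[
  \dep(i,j\mid C)\le2\eta_{ij}.
\]
The left side is nonzero by minimality. Thus $\eta_{ij}\ge\delta$, which forces
$i\prec j$. For an arbitrary edge, a longest directed path between its endpoints
consists of covering edges. By transitivity, $\prec$ is a topological order. This also
proves part 1.

For part 2, let $Q$ be the set of predecessors of $j$ under $\prec$. We claim that
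$i\in Q$ is a parent of $j$ exactly when $X_i$ and $X_j$ are dependent given
$X_{Q\setminus\{i\}}$. Since $U_j$ is independent of $X_Q$, a non-parent is conditionally
independent of $X_j$. If $P$ is faithful, a parent is conditionally dependent.

If $P$ is positive, we use the intersection property: $A\indep A'\mid(A'',A''')$ and
$A\indep A''\mid(A',A''')$ imply $A\indep(A',A'')\mid A'''$, for disjoint sets of
variables~\citep[Section 1.1.5]{pearl2009}. Let $i$ be a parent,
$C=\pa_j\setminus\{i\}$, and $N=Q\setminus\pa_j$. We have $X_j\indep X_N\mid(X_i,X_C)$. If
also $X_j\indep X_i\mid(X_N,X_C)$, then $X_j\indep X_i\mid X_C$, contradicting minimality.
The claim follows, so $P$ and $\prec$ determine $G$.
\end{proof}

One call is optimal, since $P$ need not determine $G$ even for two Gaussian variables.
The instance has $O(n^2)$ features, and reading the order takes $n(n-1)$ evaluations of
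$f$. Given $\delta$, the cost and the added equations take polynomially many arithmetic
operations and comparisons to evaluate. The definition of $\delta$ ranges over
exponentially many sets, but any positive lower bound on
$\frac12\dep(i,j\mid\pa_j\setminus\{i\})$ over the edges will do.

\begin{example}
Let $X_1$ and $U_2$ be independent standard normals, and let $X_2:=U_2X_1$.
\citet{miller2020} point out that their assumption fails for such models, because no
intervention on $X_1$ changes the mean of $X_2$. The two variables are dependent, so
Theorem~\ref{thm:one} recovers the edge.
\end{example}

\section{Without Minimality, Linearly Many Calls Are Optimal}

We now return to the hypotheses of \citet[Theorem 4.1]{miller2020}: a Markovian model
with bounded support, a known skeleton, and the following condition.

\begin{assumption}[Control]
\label{ass:control}
For each edge $i\to j$, there is a measurable $h$ with
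$\ex X_j^{i\gets h(X_{-j})}>\ex X_j$, where $X_{-j}$ omits coordinate $j$.
\end{assumption}

\subsection{A Reduction With Linearly Many Calls}

Say that $i$ \emph{influences} $j\ne i$ if $\Pr[X_j^{i\gets h(X)}\ne X_j]>0$ for some
measurable $h$. Only ancestors of $j$ can influence it. A model has \emph{active edges}
if every parent influences its child. Assumption~\ref{ass:control} implies this.

\begin{theorem}
\label{thm:upper}
In any model with active edges, possibly unbounded and with dependent noise, $2n-3$
calls to \gi{} suffice to find a topological order. Given the skeleton,
$\min\{|E|,2n-3\}$ calls suffice to orient it.
\end{theorem}

\begin{proof}
We show that one call can search a set for an ancestor, and then run depth-first search.

Fix $j$ and a nonempty set $C\not\ni j$. Consider the trial with $L=|C|$ whose claims are
the unit vectors indexed by $i\in C$. Under claim $i$, the permitted targets are those
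that agree with $x$ outside coordinate $i$. The payoff is $\ind{x'_j\ne x_j}$. Claim $i$
is winning exactly when $i$ influences $j$. By Proposition~\ref{prop:trial}, one call
either names an ancestor of $j$ in $C$, or fails, in which case $C$ contains no parent
of $j$.

To \emph{visit} $j$, mark it and repeat the following step. Let $C$ be the set of
unmarked vertices, or of unmarked neighbors of $j$ if the skeleton is known. If $C$ is
empty or the call on $(j,C)$ fails, append $j$ to the output and return. Otherwise, visit
the vertex named by the call. Start new visits until every vertex is marked.

When $j$ is appended, all its parents are marked. Every other marked vertex not yet in
the output is on the recursion stack, and is therefore a descendant of $j$. So all parents
of $j$ are already in the output, and the order is topological.

Suppose $r$ visits are started from the top level. Then $n-r$ calls succeed, and each
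vertex makes at most one failing call. No call is made after the last vertex $z$ is marked.
If $z$ is visited from some $j$, neither $z$ nor $j$ makes a failing call, and the total is
at most $(n-1)+(n-2)$. Otherwise $r\ge2$, and the total is at most $(n-2)+(n-1)$.

When the skeleton is known, charge a successful call at $j$ to the edge joining $j$ to the
named vertex, and a failing call to any edge from $j$ to $C$. An edge can be charged only by
its endpoint that is marked first, and only once. So there are at most $|E|$ calls.
\end{proof}

\subsection{A Matching Lower Bound}

A classifier can carry arbitrarily many bits, so counting answers gives no lower bound.
Instead, we use effects of very different sizes to make each answer reveal only one edge.

\begin{theorem}
\label{thm:lower}
Let $n\ge3$. Any reduction that orients the complete skeleton on $n$ vertices, for all
Markovian models with bounded support that satisfy Assumption~\ref{ass:control}, makes at
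least $n-2$ calls in the worst case.
\end{theorem}

Let $m=n-1$ and number the variables $X_0,\dots,X_m$. Take parameters
$\theta_{ij}\in[0,1/(2m)]$ for distinct $i,j\in[m]$. Call $\theta$ \emph{complete} if
$\{(i,j):\theta_{ij}>0\}$ is a linear order on $[m]$. For complete $\theta$, let $X_0$ be
uniform on $[m]$ and
\[
  X_j:=\ind{U_j\le\tfrac12+\tfrac12\,\ind{X_0=0}
  +\ind{X_0=j}\sum_{i:\,\theta_{ij}>0}\theta_{ij}\,\ind{X_i=2}},\qquad j\in[m],
\]
with independent $U_j$ uniform on $[0,1]$. The skeleton is complete. For every such
$\theta$, the variables $X_1,\dots,X_m$ are independent fair bits, independent of $X_0$.
Setting $X_0:=0$ raises each $\ex X_j$ to $1$, and setting $X_i:=2$ raises $\ex X_j$ by
$\theta_{ij}/m$. So Assumption~\ref{ass:control} holds.

\begin{lemma}
\label{lem:affine}
For each extension, label, cost, and classifier $f$, there is an affine function $J_f$
such that $I(f)=J_f(\theta)$ for every complete $\theta$.
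\end{lemma}

\begin{proof}
Condition on $X$ and on the noise of the added nodes. Their joint law does not depend on
$\theta$. They determine the initial label, the agent's action, the new value $X'_0$, and
the set $A\subseteq[m]$ of variables that she sets to $2$. No other variable among
$X_1,\dots,X_m$ can become $2$.

The new value of each $X_j$ is then determined independently of $\theta$, with at most one
exception. If $X'_0=j\in[m]$, $X_j=0$, and she does not intervene on $X_j$, then $X_j$
becomes $1$ with conditional probability $2\sum_{i\in A}\theta_{ij}$. The new label is a
fixed bounded function of this outcome. Its conditional mean is therefore affine in
$\theta$, with bounded coefficients. Taking expectations proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
An adversary maintains an acyclic set $F$ of arcs on $[m]$, a point $\theta^*$ with support
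$F$, and a radius $\rho>0$. Let $F^+$ be the set of arcs $e\notin F$ for which $F\cup\{e\}$
is acyclic. Let $\mathbf 1_e$ be the unit vector of $e$, and define
\[
  \mathcal B=\Bigl\{\theta^*+\sum_{e\in F^+}t_e\mathbf 1_e:\ 0\le t_e\le\rho\Bigr\}.
\]
The invariant is that all answers so far are valid for every complete
$\theta\in\mathcal B$. Initially $F=\emptyset$, $\theta^*=0$, and $\rho=1/(2m)$. On a new
call, the adversary examines $\theta^*$ and the points $\theta^*+\rho\mathbf 1_e$ for
$e\in F^+$.

Suppose some $J_f$ is positive at one of these points. The adversary returns $f$ and moves
$\theta^*$ to that point, adding the corresponding arc, if any, to $F$. It then decreases
$\rho$ until $J_f$ is positive throughout the new box. Since $F^+$ only shrinks, and loses
the added arc, the new box lies inside the old one.

Otherwise, every $J_f$ is nonpositive at all these points, and hence on their convex hull.
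This hull contains the box of radius $\rho/m^2$. The adversary returns \fail{} and replaces
$\rho$ by $\rho/m^2$. In both cases the invariant is preserved.

If the reduction stops after at most $n-3$ calls, then $|F|\le m-2$. In any topological
order of $F$, some consecutive pair is not an arc and can be swapped. Thus two distinct
linear orders contain $F$. For either order, all its arcs outside $F$ lie in $F^+$. Giving
those arcs weight $\rho$ yields a complete $\theta\in\mathcal B$. The two resulting models
have the same distribution and skeleton, and both agree with all the answers. Their graphs
differ, so the reduction errs on one of them.
\end{proof}

\subsection{Reductions That Observe Only Failure}

The original reduction ignores the returned classifier, and its labels are original
variables. It can be improved within these restrictions too. For a skeleton with degrees
$d_1,\dots,d_n$, let $\Lambda=\sum_i\log_2(d_i+1)$. By concavity,
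$\Lambda\le n\log_2(1+2|E|/n)$.

\begin{theorem}
\label{thm:bit}
Fix any skeleton, and consider Markovian models with bounded support that satisfy
Assumption~\ref{ass:control}. A reduction that observes only whether calls fail can orient
the skeleton in $\Lambda+4n$ calls, using original variables as labels and adding only
copies of features. Every reduction that observes only failure needs at least
$\Lambda-n\log_2e$ calls in the worst case, whatever extensions it uses.
\end{theorem}

The proof is in Appendix~\ref{app:proof}. Reading the classifier is also essential in
Theorem~\ref{thm:one}. A generic positive distribution on $\{0,1\}^n$ has no conditional
independences, so it arises from a causally minimal model for each of the $n!$ complete
acyclic graphs. Telling these apart takes at least $\log_2n!$ failure bits, but only one
classifier.

\section{Discussion}

A single incentive design problem can demand the whole causal graph, even when any positive
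improvement counts as success and agents respond only approximately. Causal minimality
matters because it lets the observational distribution bound the size of the relevant
effects from below. Control gives no such bound, and the number of calls then grows linearly.

These are worst-case statements. As in the work of \citet{miller2020}, the reduction chooses
the cost function and knows the observational distribution. Theorems~\ref{thm:one}
and~\ref{thm:upper} also use an added binary label, and their proofs rely on the classifier
being binary. The lower bounds concern deterministic reductions whose instances contain one
copy of the unknown model. We do not know whether one call suffices when the cost is fixed in
advance, for example to be quadratic, or when the oracle may return randomized decisions.

\appendix
\section{Deferred Proof}
\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:bit}]
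\emph{Testing a set.} We first adapt the instance of \citet{miller2020} to decide whether a
set $C$ of neighbors of $j$ contains a parent of $j$. Rescale the variables by increasing
affine maps so that the label space, and hence the range of classifiers, is $[0,1]$. The
label is $X_j$, and the features are $X_{-j}$ and a copy $\tilde X_{-j}:=X_{-j}$. Staying is
free, as is changing a single $X_i$ with $i\in C$. Every other action costs $2$, has negative
utility, and is never taken.

If $C$ contains no parent, it consists of children of $j$. No free action changes the label,
so the call fails. If $i\in C$ is a parent, take $h$ from Assumption~\ref{ass:control}. Let
$f$ be the indicator that $x_i=h(\tilde x_{-j})$ and $x_l=\tilde x_l$ for all $l\ne i,j$. Each
agent has exactly one action with positive utility, namely setting $X_i$ to $h(X_{-j})$. So
$I(f)>0$ and the call succeeds.

\emph{Upper bound.} Let $\ell_i=\lceil\log_2(d_i+1)\rceil$. For each $j$, assign its neighbors
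$i$ consecutive half-open intervals of lengths $2^{-\ell_i}$, starting from $0$, in order of
nonincreasing length. All these intervals are dyadic. The neighbors whose intervals lie in a
given $[t,t+1)$, for an integer $t$, form a \emph{block} of $j$. The total number of nonempty
blocks is at most
\[
  \sum_j\Bigl(1+\sum_{i\text{ adjacent to }j}\frac1{d_i+1}\Bigr)\le2n.
\]

Run the depth-first search from Theorem~\ref{thm:upper}. To look for an unmarked parent of
$j$, test the unmarked members of each block in turn. A block that fails is discarded for good,
so there are at most $2n$ failing block tests. When a block succeeds, start with its unit
interval. While the current interval is not the interval of a neighbor, test the unmarked
neighbors in its left half. Keep that half on success and the other half on failure. The
current interval always contains the interval of an unmarked parent. The search therefore
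ends at such a parent $i$ after $\ell_i$ halvings, and we visit $i$. Each vertex is found at
most once, so the number of calls is at most $2n+\sum_i(1+\ell_i)\le\Lambda+4n$.

\emph{Lower bound.} For each acyclic orientation of the skeleton, take independent fair bits
$U_j$ and set
\[
  X_j:=\max\bigl\{U_j,\ \ind{X_i=2\text{ for some } i\in\pa_j}\bigr\}.
\]
In all these models $P$ is uniform on $\{0,1\}^n$, and Assumption~\ref{ass:control} holds with
$h=2$. A reduction that observes only failure is thus a binary decision tree with at least $a$
leaves, where $a$ is the number of acyclic orientations.

For completeness, we prove the known estimate of $a$ that we need. Insert the vertices one at
a time, and suppose $i$ has $b_i$ neighbors already present. Every acyclic orientation of the
present graph extends in at least $b_i+1$ ways: fix a topological order and place $i$ in any
gap among those neighbors, including the two ends. Hence $a\ge\prod_i(b_i+1)$. In a uniformly
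random insertion order, $b_i$ is uniform on $\{0,\dots,d_i\}$. Taking expected logarithms and
using $t!\ge(t/e)^t$ gives
\[
  \log_2a\ \ge\ \sum_i\frac{\log_2\bigl((d_i+1)!\bigr)}{d_i+1}\ \ge\ \Lambda-n\log_2e.
  \qedhere
\]
\end{proof}

\end{document}
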